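# Fluid Bounds for Decomposable Markov Decision Processes: A Bellman Residual Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mišić (2016) proved that their fluid formulation of a decomposable Markov decision process (MDP) bounds the optimal value at least as tightly as approximate linear optimization and two Lagrangian relaxations. Their proof passes through the dual of one relaxation, an equivalence theorem that requires constructing Lagrange multipliers, and an earlier comparison theorem. We give a direct proof that needs none of these. One telescoping sum bounds the fluid value in terms of an arbitrary additive function and its largest Bellman residual. Each of the three comparisons is then read off the constraints of the competing formulation. The proof makes no additional assumptions and uses no outside results. We also prove the remaining relations among the bounds.

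*Keywords:* dynamic programming; Markov processes; linear programming; Lagrangian relaxation.

## 1. Introduction

Stochastic systems in operations research often consist of many small components driven by a common decision, such as the arms of a multiarmed bandit. The number of system states is exponential in the number of components, so the optimal value $J^*(\mathbf s)$ from an initial state $\mathbf s$ can rarely be computed. One instead computes an upper bound against which heuristic policies can be judged. Several bounds are available, and it is useful to know how they are ordered.

Bertsimas and Mišić (2016) introduced a fluid linear optimization (LO) formulation that follows each component for $T$ periods and aggregates all later periods. They compared its value $Z_T^*(\mathbf s)$ with the values of approximate linear optimization (ALO), the classical Lagrangian relaxation (CLR), and an alternate Lagrangian relaxation (ALR). Their main result, Theorem 3 of that paper, states that $Z_T^*(\mathbf s)$ is at most each of the three. Together with their other results, it yields

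$$
J^*(\mathbf s)\le Z_T^*(\mathbf s)\le\cdots\le Z_1^*(\mathbf s)\le Z^*_{\rm ALO}(\mathbf s)=Z^*_{\rm ALR}(\mathbf s)\le Z^*_{\rm CLR}(\mathbf s). \tag{1}
$$

The original proof reaches the ALR first, passes from the ALR to the ALO, and then passes from the ALO to the CLR. In this paper, we show that the three formulations need not be compared with one another at all. Once the action is fixed, the Bellman residual of an additive function can be maximized one component at a time. A fluid solution gives each action the same weight in every component, so it cannot collect residual at a higher rate than this maximum.

We make two contributions.

1. We prove the main theorem in full from a single inequality, Proposition 1. The complete argument occupies Sections EC.1.1 and EC.1.2. It forms no dual problem, constructs no multipliers, and does not require optimal solutions to exist.

2. We give short proofs of the other relations in (1), so that the whole ordering is self-contained. These proofs follow known ideas, and the main theorem does not depend on them.

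Section 2 discusses earlier work. Section 3 defines the model and states the residual inequality. Section 4 derives the comparisons, and Section 5 gives a two-armed bandit for which they are strict. Section 6 concludes. Complete proofs appear in the companion, Section EC.1, after the references.

## 2. Literature Review

The ALO approach originates with Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003). Lagrangian relaxations of weakly coupled MDPs were studied by Hawkins (2003) and by Adelman and Mersereau (2008), who proved that the additive ALO bound is at most the CLR bound. The idea that a Lagrangian solution, shifted by a constant, satisfies the Bellman inequalities comes from this line of work. Brown and Zhang (2023) bound the gap between the two relaxations, and Nadarajah and Cire (2025) develop network relaxations that strengthen the CLR. The fluid formulation and the theorem proved here are due to Bertsimas and Mišić (2016). We know of no other published proof of that theorem.

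Our tools are classical. Bounding $J^*$ through the largest Bellman residual goes back to MacQueen (1966). Replacing rewards by residuals, which changes the total reward only by a constant, is the potential-based shaping of Ng et al. (1999). Our observation is that, for additive functions, the residual bound can be proved directly for fluid solutions, although these need not come from any policy.

The closest precedent for our strategy is Ye et al. (2014, Theorems 1 and 3). They show that an information relaxation improves on every function satisfying the Bellman inequalities, and hence on both the ALO and Lagrangian bounds. Soheili et al. (2026) also use residuals and telescoping to order upper bounds. Those arguments concern sample paths of the complete system, whereas the fluid formulation retains only component marginals.

Finally, maximizing an additive residual one component at a time is the simplest case of variable elimination for factored MDPs (Guestrin et al. 2003). Guestrin and Gordon (2002, Section 5.2) use variable elimination to split the ALO by means of message variables. For components arranged on a path, their program has the form of the ALR, and our proof of Proposition 3(a) is that construction.

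## 3. Methodology

We recall the model in Section 3.1 and the fluid formulation in Section 3.2. Section 3.3 states the inequality on which the main theorem rests.

### 3.1. Problem Definition

There are $M$ components with finite nonempty state spaces $\mathcal S^1,\dots,\mathcal S^M$, and $\mathcal S=\mathcal S^1\times\cdots\times\mathcal S^M$. A finite nonempty set $\mathcal A$ of actions is available in every state. Under action $a$, component $m$ in state $k$ earns $g^m_{ka}\in\mathbb R$ and moves to state $j$ with probability $p^m_{kja}$, independently of the other components. Rewards are summed over components and discounted by $\beta\in(0,1)$. The supremum over policies of the expected discounted reward from $\mathbf s$ is $J^*(\mathbf s)$.

Fix $\mathbf s=(s^1,\dots,s^M)$, and let $\alpha^m_k$ equal $1$ if $k=s^m$ and $0$ otherwise. For two arrays with the same indices, a dot denotes the sum of entrywise products. Thus, for $V=(V^m_k)$, we have $\alpha\cdot V=\sum_m V^m_{s^m}$. Optimal values are understood as suprema or infima.

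### 3.2. Fluid Linear Optimization Formulation

For an array $y=(y^m_{ka})$, define the mass leaving and the mass entering each component state by

$$
(Ly)^m_j=\sum_{a}y^m_{ja},\qquad (Py)^m_j=\sum_{k,a}p^m_{kja}\,y^m_{ka}.
$$

For $T\ge1$, problem (3) of Bertsimas and Mišić (2016) can then be written as

$$
\begin{aligned}
Z_T^*(\mathbf s)=\max_{x,A\,\ge\,0}\quad&\sum_{t=1}^{T+1}\beta^{t-1}\,g\cdot x(t)&&&&\text{(2a)}\\
\text{subject to}\quad&Lx(1)=\alpha,&&&&\text{(2b)}\\
&Lx(t)=Px(t-1),&&2\le t\le T,&&\text{(2c)}\\
&(L-\beta P)\,x(T+1)=Px(T),&&&&\text{(2d)}\\
&\sum_k x^m_{ka}(t)=A_a(t),&&\forall m,a,\ 1\le t\le T+1.\quad&&\text{(2e)}
\end{aligned}
$$

For $t\le T$, the variable $x^m_{ka}(t)$ models the probability that component $m$ is in state $k$ and action $a$ is chosen in period $t$. The array $x(T+1)$ collects the discounted mass of all later periods. Constraint (2e) makes the components agree on the weight of each action.

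### 3.3. A Residual Bound for the Fluid LO

For any real array $V=(V^m_k)$, define

$$
r^m_{ka}=g^m_{ka}+\beta\sum_j p^m_{kja}V^m_j-V^m_k,
\qquad
\rho(V)=\max_{a\in\mathcal A}\sum_{m=1}^M\max_{k\in\mathcal S^m}r^m_{ka}. \tag{3}
$$

We suppress the dependence of the residuals $r$ on $V$.

**Proposition 1.** *For every $\mathbf s\in\mathcal S$, every $T\ge1$, and every $V$,*

$$
Z_T^*(\mathbf s)\le\alpha\cdot V+\frac{\rho(V)}{1-\beta}. \tag{4}
$$

The proof, in Section EC.1.1, uses (2e) to bound the residual collected in each period. It then sums over periods using (2b)–(2d).

## 4. Comparisons to Other Approaches

Sections 4.1–4.3 state the three competing formulations, which are problems (5), (8), and (11) of Bertsimas and Mišić (2016). Section 4.4 compares the bounds, and Section 4.5 compares our proof with the original one.

### 4.1. Approximate Linear Optimization

The ALO imposes the Bellman inequalities on the additive function $\bar{\mathbf s}\mapsto\sum_m V^m_{\bar s^m}$. In the notation (3), it is

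$$
Z^*_{\rm ALO}(\mathbf s)=\min_V\Big\{\alpha\cdot V:\ \sum_{m=1}^M r^m_{\bar s^m a}\le0\quad\forall\,\bar{\mathbf s}\in\mathcal S,\ a\in\mathcal A\Big\}. \tag{5}
$$

### 4.2. Classical Lagrangian Relaxation

The CLR is defined when the actions also decompose. The following condition combines Assumptions 1–3 of Bertsimas and Mišić (2016).

**Assumption 1.** *There are component action sets $\mathcal A^m$, maps $D^m:\mathcal A^m\to\mathbb R^q$, and a vector $b\in\mathbb R^q$ such that*

$$
\mathcal A=\Big\{a\in\mathcal A^1\times\cdots\times\mathcal A^M:\ \sum_m D^m(a^m)\le b\Big\}.
$$

*Moreover, there are component rewards $R$ and transition probabilities $\bar p$ with $g^m_{ka}=R^m_{ka^m}$ and $p^m_{kja}=\bar p^m_{kja^m}$ for all $a\in\mathcal A$.*

The formulation is

$$
\begin{aligned}
Z^*_{\rm CLR}(\mathbf s)=\min_{V,\ \mu\ge0}\quad&\alpha\cdot V+\frac{\mu\cdot b}{1-\beta}\\
\text{subject to}\quad&R^m_{ku}+\beta\sum_j\bar p^m_{kju}V^m_j-V^m_k\le\mu\cdot D^m(u),\qquad\forall m,\ k\in\mathcal S^m,\ u\in\mathcal A^m.
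\end{aligned}\tag{6}
$$

### 4.3. Alternate Lagrangian Relaxation

The ALR gives each component its own copy of the system action and prices disagreement between consecutive copies. It has unrestricted multipliers $\lambda^m_a$ for $1\le m<M$. With the convention $\lambda^0_a=\lambda^M_a=0$, it is

$$
Z^*_{\rm ALR}(\mathbf s)=\min_{V,\lambda}\Big\{\alpha\cdot V:\ r^m_{ka}\le\lambda^m_a-\lambda^{m-1}_a\quad\forall m,k,a\Big\}. \tag{7}
$$

### 4.4. Comparison of Bounds

We can now state the main theorem.

**Theorem 1** (Theorem 3 of Bertsimas and Mišić 2016). *For every $\mathbf s\in\mathcal S$ and every $T\ge1$:*

(a) $Z_T^*(\mathbf s)\le Z^*_{\rm ALR}(\mathbf s)$;

(b) $Z_T^*(\mathbf s)\le Z^*_{\rm ALO}(\mathbf s)$;

(c) *under Assumption 1,* $Z_T^*(\mathbf s)\le Z^*_{\rm CLR}(\mathbf s)$.

The proof is in Section EC.1.2. The constraints of the ALR and the ALO each give $\rho(V)\le0$, and those of the CLR give $\rho(V)\le\mu\cdot b$. In each case, the right side of (4) is therefore at most the objective of the competing formulation.

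The next two propositions supply the rest of (1). The first is Proposition 4 of Bertsimas and Mišić (2016). Its proof in Section EC.1.3 follows their idea of merging late periods into the terminal variable.

**Proposition 2.** *For every $\mathbf s\in\mathcal S$ and $T\ge1$, we have $J^*(\mathbf s)\le Z_T^*(\mathbf s)$ and $Z_{T+1}^*(\mathbf s)\le Z_T^*(\mathbf s)$.*

The second recovers their Theorem 2 and, in the present setting, Corollary 1 of Adelman and Mersereau (2008). It is proved in Section EC.1.4.

**Proposition 3.** *For every $\mathbf s\in\mathcal S$:*

(a) *$V$ is feasible for (5) if and only if $(V,\lambda)$ is feasible for (7) for some $\lambda$. Hence the two problems have the same value and the same optimal arrays $V$.*

(b) *Under Assumption 1, $Z^*_{\rm ALO}(\mathbf s)\le Z^*_{\rm CLR}(\mathbf s)$.*

Combining Theorem 1(b) with these propositions gives the full ordering.

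**Corollary 1.** *The relations in (1) hold for every $\mathbf s\in\mathcal S$ and $T\ge1$, with Assumption 1 required only for the last inequality.*

### 4.5. Comparison of Proofs

Table 1 lists what each part of the main theorem depends on. The middle column follows the outline in Sections 4.3 and 4.4 of Bertsimas and Mišić (2016). We have not consulted their electronic companion, so we compare logical steps rather than page counts.

**Table 1.** Ingredients of the two proofs.

| Comparison | Original proof | Present proof |
|---|---|---|
| (a) Fluid and ALR | Form the ALR dual, construct a dual solution from a fluid solution, and apply LO duality | Sum the ALR constraints and apply (4) |
| (b) Fluid and ALO | Part (a) and the equivalence of the ALO and the ALR | Apply (4) |
| (c) Fluid and CLR | Part (b) and Corollary 1 of Adelman and Mersereau (2008) | Sum the CLR constraints and apply (4) |

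The proof of (4) is a weak duality calculation carried out by hand, comparable to the work needed for the original part (a) alone. The saving comes from doing this calculation for an arbitrary $V$, after which it settles all three parts.

In particular, the original parts (b) and (c) both rely on $Z^*_{\rm ALR}\le Z^*_{\rm ALO}$. This is the direction of the equivalence in which multipliers must be produced from an ALO solution. Our proof of Theorem 1 only sums over multipliers that are already given.

## 5. Application to a Multiarmed Bandit Problem

Bertsimas and Mišić (2016) show numerically that the inequalities in Theorem 1 can be strict. The following instance can be checked by hand.

Take two arms with states $\{0,1\}$, and let action $a\in\{1,2\}$ activate arm $a$. An active arm in state $k$ pays $k$ and moves to state $0$. An inactive arm pays nothing and keeps its state. Assumption 1 holds when actions are encoded as binary vectors whose entries sum to one.

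**Proposition 4.** *For this instance, with $\beta=1/2$ and $\mathbf s=(1,1)$, we have $Z_T^*(\mathbf s)=J^*(\mathbf s)=3/2$ for all $T\ge1$. The ALO, ALR, and CLR bounds are all at least $2$.*

The proof is in Section EC.1.5. The fluid formulation detects that only one unit of reward can be collected in the first period.

## 6. Conclusion

The main theorem of Bertsimas and Mišić (2016) follows from the fact that the classical Bellman residual bound remains valid for fluid solutions when the approximating function is additive. Each competing formulation bounds that residual through its constraints. The same argument will compare the fluid formulation with any other relaxation whose feasible solutions supply an array $V$ and have objective value at least $\alpha\cdot V+\rho(V)/(1-\beta)$.

---

## EC.1. Proofs

### EC.1.1. Proof of Proposition 1

Adding a constant $c$ to every $V^1_k$ raises $\alpha\cdot V$ by $c$. It lowers every $r^1_{ka}$, and hence $\rho(V)$, by $(1-\beta)c$. The right side of (4) is unchanged, so we may assume that $\rho(V)=0$.

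Let $(x,A)$ be feasible for (2). For each $1\le t\le T+1$,

$$
g\cdot x(t)-V\cdot(L-\beta P)x(t)
=\sum_{a,m,k}r^m_{ka}\,x^m_{ka}(t)
\le\sum_aA_a(t)\sum_m\max_k r^m_{ka}
\le0.
$$

The equality is the definition of $r$. The first inequality uses $x\ge0$ and (2e), and the second uses $A\ge0$ and $\rho(V)=0$.

Multiply by $\beta^{t-1}$ and sum over $t$ to obtain

$$
\sum_{t=1}^{T+1}\beta^{t-1}g\cdot x(t)\le V\cdot\sum_{t=1}^{T+1}\beta^{t-1}(L-\beta P)x(t)=V\cdot\alpha.
$$

For the last equality, the terms with $t\le T$ telescope to $\alpha-\beta^TPx(T)$ by (2b) and (2c), and the final term is $\beta^TPx(T)$ by (2d). Taking the supremum over $(x,A)$ proves (4). ∎

### EC.1.2. Proof of Theorem 1

Take any feasible solution of the competing formulation, and any $a\in\mathcal A$.

(a) For the ALR, the constraints of (7) give
$$\sum_m\max_k r^m_{ka}\le\sum_m(\lambda^m_a-\lambda^{m-1}_a)=0.$$

(b) For the ALO, choose $\bar s^m\in\arg\max_k r^m_{ka}$ for each $m$. The constraint of (5) at $(\bar{\mathbf s},a)$ reads
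$$\sum_m\max_k r^m_{ka}\le0.$$

(c) For the CLR, the constraints of (6) with $u=a^m$, together with Assumption 1 and $\mu\ge0$, give
$$\sum_m\max_k r^m_{ka}\le\mu\cdot\sum_mD^m(a^m)\le\mu\cdot b.$$

Thus $\rho(V)\le0$ in (a) and (b), and $\rho(V)\le\mu\cdot b$ in (c). By (4), $Z_T^*(\mathbf s)$ is at most the objective value of the chosen solution. Taking the infimum over feasible solutions completes the proof. ∎

### EC.1.3. Proof of Proposition 2

Run any policy from $\mathbf s$, with states $\mathbf s(t)$ and actions $a(t)$, and set

$$
y^m_{ka}(t)=\mathbb P\big(s^m(t)=k,\ a(t)=a\big).
$$

Then $Ly(1)=\alpha$, and conditioning on the previous period gives $Ly(t)=Py(t-1)$ for $t\ge2$. Also, $\sum_k y^m_{ka}(t)=\mathbb P(a(t)=a)$ does not depend on $m$. Define

$$
x(t)=y(t)\quad(t\le T),\qquad x(T+1)=\sum_{i\ge0}\beta^i\,y(T+1+i).
$$

The series converges because the entries of $y$ lie in $[0,1]$. Constraints (2b) and (2c) hold, and (2e) defines a nonnegative $A$. Constraint (2d) holds because

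$$
Lx(T+1)=\sum_{i\ge0}\beta^iPy(T+i)=Px(T)+\beta Px(T+1).
$$

The objective value is $\sum_{t\ge1}\beta^{t-1}g\cdot y(t)$, which is the value of the policy. Hence $J^*(\mathbf s)\le Z_T^*(\mathbf s)$.

Next, let $(x,A)$ be feasible for horizon $T+1$. Replace its last two arrays by $\tilde x=x(T+1)+\beta x(T+2)$, and do the same for $A$. This preserves the objective value, nonnegativity, and (2e). Moreover,

$$
(L-\beta P)\tilde x=\big[Px(T)-\beta Px(T+1)\big]+\beta Px(T+1)=Px(T).
$$

The result is feasible for horizon $T$, so $Z_{T+1}^*(\mathbf s)\le Z_T^*(\mathbf s)$. ∎

### EC.1.4. Proof of Proposition 3

Since $\mathcal S$ is a product set, $V$ is feasible for (5) exactly when $\rho(V)\le0$.

(a) If $(V,\lambda)$ is feasible for (7), then $\rho(V)\le0$ by Section EC.1.2. Conversely, suppose that $\rho(V)\le0$, and set

$$
\lambda^m_a=\sum_{i=1}^m\max_k r^i_{ka},\qquad 1\le m<M.
$$

The constraints of (7) with $m<M$ hold by construction. Those with $m=M$ reduce to $\sum_{i=1}^M\max_k r^i_{ka}\le0$, which holds because $\rho(V)\le0$. The two problems have the same objective, so their values and optimal arrays $V$ coincide.

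(b) If $(V,\mu)$ is feasible for (6), then $\rho(V)\le\mu\cdot b$ by Section EC.1.2. Add $\mu\cdot b/(1-\beta)$ to every $V^1_k$. As in Section EC.1.1, this lowers $\rho$ by $\mu\cdot b$, so the new array is feasible for (5). Its objective value is $\alpha\cdot V+\mu\cdot b/(1-\beta)$, the objective value of $(V,\mu)$ in (6). ∎

### EC.1.5. Proof of Proposition 4

The ALO constraints at $((1,0),1)$ and $((0,1),2)$ are

$$
V^1_1+V^2_0\ge1+\tfrac12(V^1_0+V^2_0),\qquad V^1_0+V^2_1\ge1+\tfrac12(V^1_0+V^2_0).
$$

Adding them gives $V^1_1+V^2_1\ge2$. By Proposition 3, all three competing bounds are at least $2$.

Now consider (2) with $T=1$. Nonnegativity, (2b), and (2e) give $x^m_{1a}(1)=A_a(1)$ and $A_1(1)+A_2(1)=1$, so $g\cdot x(1)=1$. Writing $m'=3-m$, constraint (2d) for state $1$ of arm $m$ is

$$
x^m_{1m}(2)+\tfrac12x^m_{1m'}(2)=A_{m'}(1).
$$

Summing over $m$ gives $g\cdot x(2)\le1$, and therefore $Z_1^*(\mathbf s)\le3/2$. Activating the two arms in turn earns $3/2$. Proposition 2 then gives $3/2\le J^*(\mathbf s)\le Z_T^*(\mathbf s)\le Z_1^*(\mathbf s)\le3/2$. ∎
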